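\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof for Scalable Individually Fair $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In individually fair $k$-means, every input point $x$ comes with a radius $\delta(x)$ within which it must find a center. \citet{BCEL24} gave a bicriteria $(O(1),6)$ approximation in $\tO(nd+nk^2)$ time, by analyzing a local search whose swaps are subject to fairness constraints. We give a short proof of their theorem in which fairness is settled before the search begins: one center is drawn at random near each anchor point and is never moved. Apart from a standard dimension reduction, the proof uses only the triangle inequality and averaging. It also lowers the running time to $\tO(nd+nk)$.
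\end{abstract}

\section{Introduction}

The $k$-means objective is a basic tool for summarizing data. Being a sum, it may leave some points very far from every center. Individual fairness \citep{JKL20} rules this out by giving each point $x$ a radius $\delta(x)$, typically the distance to its $(n/k)$-th nearest point, and requiring a center within that radius.

\citet{MV20} asked for the cheapest clustering under these constraints and found a bicriteria approximation by local search. LP rounding led to better guarantees \citep{CN21,VY22}. \citet{BCEL24} then obtained a scalable algorithm. Their main theorem gives an $O(1)$-approximation on cost and a $6$-approximation on radii in $\tO(nd+nk^2)$ time. They reduce fairness to keeping a center in each of at most $k$ balls, called \emph{anchor zones}, and run the \textsc{LocalSearch++} algorithm of \citet{LS19} without the swaps that would empty a zone. This restriction has to be carried through the whole analysis.

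\paragraph{Our contributions.}
We give a simpler proof of the theorem of Bateni et al., with a better running time.

\begin{theorem}\label{th:main}
Given a feasible instance of individually fair $k$-means on $n$ points of $\R^d$, one can compute in $\tO(nd+nk)$ time a set of $k$ centers that, with probability at least $1-1/n$, violates the radii by a factor of at most $6$ and costs $O(1)$ times the optimum.
\end{theorem}

As in their paper, a random projection serves only to reduce the dependence on $d$. Without it, our algorithm works in any metric space, always meets the radii within a factor $3+\eps$ for any fixed $\eps>0$, and is an $O(1)$-approximation in expectation.

The new step is Lemma~\ref{lem:pin}. It says that we can \emph{pin} one random data point in each zone, making it a center once and for all, and lose only a constant factor in cost. Every solution that contains the pins is fair enough, so the local search never looks at radii or zones. We analyze that search by one inequality for its expected progress (Lemma~\ref{lem:step}).

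Most of the apparatus of the original proof is then unnecessary: the zone-dependent capture relation and its reassignment lemma, the checks that swaps respect the zones, the two kinds of good clusters with their separate cases, and the auxiliary process that dominates the cost. The only result we use without proof is the Johnson--Lindenstrauss lemma. Our cost constant is not optimized and is larger than theirs.

\paragraph{Additional related work.}
\citet{CFH26} give linear-time algorithms for the problem using multi-swap local search and an initialization that removes the dependence on the aspect ratio. \citet{MDD25} extend the zone-constrained search to outliers.

To our knowledge Lemma~\ref{lem:pin} is new. It is inspired by the fact that a random point of a cluster is a good center for it \citep{AV07}, and its weights resemble the ball values of \citet{MP03}. The other ingredients are known. The greedy choice of anchors goes back to \citet{P87} and is used by \citet{JKL20}, \citet{MV20} and \citet{BCEL24}. The farthest-point initialization is due to \citet{G85}, and the search-tree implementation to \citet{CGPR20}. Lemma~\ref{lem:step} condenses the analysis of \citet{LS19}. It uses the swap pairs of \citet{AGKMMP04}, \citet{KMNPSW04} and \citet{GT08}, and a sampling argument that goes back to \citet{ADK09}.

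\section{Preliminaries}

Let $X$ be a set of $n\ge2$ points in a metric space $(M,\dist)$. For a finite $S\subseteq M$ write $\dist(x,S)=\min_{c\in S}\dist(x,c)$, with $\dist(x,\emptyset)=\infty$. For $Y\subseteq X$ let $\cost(Y,S)=\sum_{x\in Y}\dist(x,S)^2$, and let $\cost(S)=\cost(X,S)$. Ties between nearest centers are broken in a fixed way. We often use $(u+v)^2\le2u^2+2v^2$. The notation $\tO$ hides powers of $\log n$.

\paragraph{Problem definition.}
The input consists of $X$, a positive integer $k\le n$, and arbitrary radii $\delta:X\to[0,\infty)$. A set $S^*\subseteq M$ is \emph{feasible} if $|S^*|\le k$ and $\dist(x,S^*)\le\delta(x)$ for all $x\in X$. We fix any feasible $S^*$ and put $\Opt=\cost(S^*)$. A set $S$ of at most $k$ centers is an $(\alpha,\beta)$ \emph{approximation} if $\cost(S)\le\alpha\,\Opt$ and $\dist(x,S)\le\beta\delta(x)$ for all $x\in X$.

Our centers lie in $X$ while $S^*$ is arbitrary, so the guarantees hold against both the discrete and the continuous optimum. Appendix~\ref{app:more} treats a separate set of candidate centers.

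\paragraph{Dimension reduction.}
We use the following standard form of the Johnson--Lindenstrauss lemma.

\begin{lemma}[\citealp{JL84,IM98}]\label{lem:jl}
Let $0<\eps<1$ and $N\ge2$. A suitably scaled Gaussian matrix $G$ with $O(\eps^{-2}\log N)$ rows and $d$ columns has the following property. For any fixed set of at most $N$ points of $\R^d$, with probability at least $1-1/N$, all pairs $u,v$ in the set satisfy
$\|u-v\|\le\|Gu-Gv\|\le(1+\eps)\|u-v\|$.
\end{lemma}

\section{Fast algorithm}

Fix $\gamma>2$ and put $\kappa=(\gamma+2)/(\gamma-2)>1$. Theorem~\ref{th:main} uses $\gamma=3$.

Algorithm~\ref{alg:main} first selects a set $A\subseteq X$ of \emph{anchors}. The \emph{zone} $B_a$ of an anchor $a$ is the closed ball in $M$ of radius $\gamma\delta(a)/2$ around $a$. The \emph{depth} of a point $y\in M$ in this zone, and the \emph{weight} of the zone, are
\[
h_a(y)=\max\Bigl\{0,\ \frac{\gamma}{2}\delta(a)-\dist(y,a)\Bigr\},
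\qquad
W_a=\sum_{x\in X}h_a(x)^2 .
\]
The function $h_a$ is $1$-Lipschitz and vanishes outside $B_a$. If $\delta(a)>0$, then $W_a\ge h_a(a)^2>0$. The algorithm draws one pin from each zone according to squared depth, and chooses the remaining centers by local search.

\begin{algorithm}[ht]
\caption{Individually fair $k$-means with pinned centers}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $X$, $k$, $\delta(\cdot)$, $\gamma$
\STATE $A\gets\emptyset$
\FOR{$x\in X$ in nondecreasing order of $\delta(x)$}
  \STATE if $\dist(x,A)>\gamma\delta(x)$, add $x$ to $A$; if $|A|>k$, return ``infeasible''
\ENDFOR
\FOR{$a\in A$}
  \STATE draw $f_a\in X$ with $\Pr[f_a=x]=h_a(x)^2/W_a$ \ (if $\delta(a)=0$, set $f_a=a$)
\ENDFOR
\STATE $F\gets\{f_a:a\in A\}$, \ $S\gets F$
\STATE while $|S|<k$, add to $S$ a point of $X$ farthest from $S$ \label{line:far}
\FOR{$Z=\lceil16k\ln(4n)\rceil$ steps, doing nothing if $\cost(S)=0$}
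  \STATE draw $p\in X$ with probability $\dist(p,S)^2/\cost(S)$ and add it to $S$ \label{line:add}
  \STATE delete the point of $S\setminus F$ whose removal raises the cost least \label{line:del}
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis (Proof of Theorem~\ref{th:main})}

The analysis has three lemmas. The first is standard and shows that the pins guarantee fairness.

\begin{lemma}\label{lem:zones}
The zones are pairwise disjoint, and $|A|\le k$. Every $x\in X$ has an anchor $a$ with $\delta(a)\le\delta(x)$ and $\dist(x,f_a)\le\frac32\gamma\delta(x)$.
\end{lemma}

\begin{proof}
If anchor $b$ is chosen after anchor $a$, then $\dist(a,b)>\gamma\delta(b)\ge\frac\gamma2(\delta(a)+\delta(b))$, so their zones are disjoint. Each zone contains a center of $S^*$, so $|A|\le k$. Once $x$ has been scanned, some anchor $a$ (possibly $x$) has $\delta(a)\le\delta(x)$ and $\dist(x,a)\le\gamma\delta(x)$. Finally, $\dist(a,f_a)\le\frac\gamma2\delta(a)$.
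\end{proof}

The second lemma shows that the pins extend to a cheap solution $T$. The third shows that the search approaches the cost of $T$ up to a constant factor.

\begin{lemma}\label{lem:pin}
There is a set $T\subseteq M$, determined by the pins, such that $F\subseteq T$, $|T|\le k$, and $\E[\cost(T)]\le16\kappa^2\,\Opt$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $S\subseteq X$ and $T\subseteq M$ both contain $F$, with $|T|\le|S|=k$. If one step (lines~\ref{line:add}--\ref{line:del}) turns $S$ into $S'$, then
\[
\E[\cost(S)-\cost(S')]\ \ge\ \frac{\cost(S)-208\cost(T)}{16k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first analyze Algorithm~\ref{alg:main} in an arbitrary metric. Its output contains $F$, so by Lemma~\ref{lem:zones} it always meets the radii within a factor $\frac32\gamma$.

\emph{Cost.} Condition on the pins and take $T$ from Lemma~\ref{lem:pin}. Let $S_i$ be the solution after $i$ steps, and let $r=\max_{x\in X}\dist(x,S_0)$. Suppose $r>0$. The points added in line~\ref{line:far}, together with a point attaining $r$, are $k-|F|+1$ points at distance at least $r$ from each other and from $F$. Since $|T\setminus F|\le k-|F|$, one of them is at distance at least $r/2$ from $T$. Hence $\cost(S_0)\le nr^2\le4n\cost(T)$, which also holds if $r=0$.

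By Lemma~\ref{lem:step}, the numbers $D_i=\E[\cost(S_i)]-208\cost(T)$ satisfy $D_{i+1}\le(1-\frac1{16k})D_i$. Thus $D_Z\le e^{-Z/(16k)}\cdot4n\cost(T)\le\cost(T)$. Averaging over the pins,
\begin{equation}\label{eq:cost}
\E[\cost(S_Z)]\le209\,\E[\cost(T)]\le3344\,\kappa^2\,\Opt .
\end{equation}

\emph{Time.} Lines 1--\ref{line:far} need one sort and $O(nk)$ distance evaluations and other operations. During the search, each point keeps its distances to the current centers in a balanced search tree. Deleting a center sends its points to their second-nearest centers, so one pass over $X$ prices all deletions. A step therefore takes $n$ distance evaluations and $O(n\log n)$ further time. The total is $O(nk\log n)$ evaluations and $O(nk\log^2n)$ further time.

\emph{Dimension.} For $X\subseteq\R^d$, draw $G$ from Lemma~\ref{lem:jl} with $\eps=1/3$ and $N=2n$, and compute $GX$ in $O(nd\log n)$ time. With probability at least $1-\frac1{2n}$, the distortion bound holds on $X\cup S^*$. In that case $GS^*$ is feasible for $GX$ with radii $\frac43\delta$, and costs at most $\frac{16}9\Opt$.

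Run Algorithm~\ref{alg:main} on this instance $\lceil\log_2(2n)\rceil$ times with $\gamma=3$, and keep the cheapest output. This takes $O(nk\log^3n)$ time. By \eqref{eq:cost} and Markov's inequality, the output costs $O(\Opt)$ except with probability $\frac1{2n}$. Return the corresponding points of $X$. Original distances are at most projected ones, so the cost remains $O(\Opt)$, and each $x$ has a center within $\frac92\cdot\frac43\delta(x)=6\delta(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pin}}

We move one center of $S^*$ in each zone onto the pin of that zone. Write $e(x)=\dist(x,S^*)$ and
\[
t_a=\min\Bigl\{1,\ \frac{2e(f_a)}{h_a(f_a)}\Bigr\},
\]
with $t_a=0$ if $\delta(a)=0$. We claim that some $c_a\in S^*\cap B_a$ satisfies
\begin{equation}\label{eq:move}
\dist(c_a,f_a)\le\kappa\,t_a\,h_a(c_a).
\end{equation}
If $\delta(a)=0$, then $f_a=a\in S^*$ and we take $c_a=a$. Otherwise there are two possibilities.
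\begin{itemize}
\item If $t_a<1$, let $c_a$ be the center of $S^*$ nearest to $f_a$. Then $\dist(c_a,f_a)=e(f_a)=t_ah_a(f_a)/2$, and $h_a(c_a)\ge h_a(f_a)-e(f_a)>h_a(f_a)/2>0$.
\item If $t_a=1$, let $c_a$ be the center of $S^*$ nearest to $a$, so that $\dist(c_a,a)\le\delta(a)$. Then $\dist(c_a,f_a)\le(\frac\gamma2+1)\delta(a)$, and $h_a(c_a)\ge(\frac\gamma2-1)\delta(a)>0$.
\end{itemize}
This proves the claim. The centers $c_a$ are distinct because the zones are disjoint. Replacing each $c_a$ by $f_a$ therefore turns $S^*$ into a set $T\supseteq F$ with $|T|\le k$.

If the center of $x$ in $S^*$ was not replaced, then $\dist(x,T)\le e(x)$. If it was $c_a$, then $h_a(c_a)\le h_a(x)+e(x)$, and \eqref{eq:move} gives
\[
\dist(x,T)\le e(x)+\kappa t_a\bigl(h_a(x)+e(x)\bigr)\le2\kappa\,e(x)+\kappa\,t_ah_a(x).
\]
Squaring and summing over $X$,
\[
\cost(T)\le8\kappa^2\,\Opt+2\kappa^2\sum_{a\in A}t_a^2W_a .
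\]
Now the sampling weights cancel:
\[
\E[t_a^2W_a]\le\sum_{x\in X:\,h_a(x)>0}\frac{h_a(x)^2}{W_a}\cdot\frac{4e(x)^2}{h_a(x)^2}\cdot W_a\le4\cost(X\cap B_a,S^*).
\]
Since the zones are disjoint, these bounds add up to at most $4\,\Opt$. Hence $\E[\cost(T)]\le16\kappa^2\,\Opt$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\Phi=\cost(S)$ and $\Psi=\cost(T)$. The claim is trivial if $\Phi=0$, so assume $\Phi>0$. For $o\in T$, let $X_o$ be the set of points whose nearest center in $T$ is $o$, and put $\Phi_o=\cost(X_o,S)$ and $\Psi_o=\cost(X_o,\{o\})$.

\paragraph{A center to delete.}
Let $\pi(o)$ be the center of $S$ nearest to $o\in T$. There is a map $\sigma:T\to S$ that takes each value at most twice and satisfies
\begin{equation}\label{eq:pair}
\sigma(o)\ne\pi(o')\qquad\text{for all }o'\in T\setminus\{o\}.
\end{equation}
Indeed, set $\sigma(o)=\pi(o)$ whenever $o$ is the only preimage of $\pi(o)$. The remaining $m$ centers of $T$ have at most $m/2$ images, so $|S\setminus\pi(T)|\ge m/2$. Map them into $S\setminus\pi(T)$, at most two to each center.

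Let $s_x=\dist(x,S)$ and $u_x=\dist(x,T)$. If $\sigma(o)$ is deleted, then by \eqref{eq:pair} a point $x\in X_{o'}$ with $o'\ne o$ can still use $\pi(o')$, at distance at most $u_x+\dist(o',S)\le s_x+2u_x$. Its cost grows by at most $4s_xu_x+4u_x^2\le s_x^2/4+20u_x^2$. So the cost of $X\setminus X_o$ grows by at most
\[
R_o=\sum_{x\text{ served by }\sigma(o)\text{ in }S}\bigl(s_x^2/4+20u_x^2\bigr).
\]
Each point occurs in at most two of these sums, so $\sum_oR_o\le\Phi/2+40\Psi$. The numbers $g_o=\Phi_o-12\Psi_o-R_o$ therefore satisfy
\begin{equation}\label{eq:sum}
\sum_{o\in T}g_o\ge\Phi/2-52\Psi .
\end{equation}

\paragraph{A center to add.}
Consider $o$ with $g_o>0$. Then $\Phi_o>\Psi_o$, so $X_o\ne\emptyset$ and $o\notin F$. Every pin $f$ equals $\pi(f)$, so \eqref{eq:pair} shows that $\sigma(o)$ is not a pin and may be deleted.

Call $p\in X_o$ \emph{central} if $\dist(p,o)^2\le2\Psi_o/|X_o|$. At least half of the points of $X_o$ are central, by Markov's inequality. For each of them,
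\begin{align*}
\cost(X_o,\{p\})&\le2\Psi_o+2|X_o|\dist(p,o)^2\le6\Psi_o,\\
\Phi_o&\le2\cost(X_o,\{p\})+2|X_o|s_p^2\le12\Psi_o+2|X_o|s_p^2 .
\end{align*}
By the first line, adding $p$ and deleting $\sigma(o)$ lowers the cost by at least $\Phi_o-6\Psi_o-R_o\ge g_o$. By the second, $s_p^2\ge g_o/(2|X_o|)$, so the step draws a central point of $X_o$ with probability at least $g_o/(4\Phi)$.

\paragraph{The expected gain.}
These events are disjoint for different $o$, and a step never raises the cost because it may delete $p$ itself. Use $\max\{g,0\}^2\ge2\lambda g-\lambda^2$ with $\lambda=\Phi/(2k)$, and then \eqref{eq:sum} and $|T|\le k$:
\begin{align*}
\E[\Phi-\cost(S')]&\ge\frac1{4\Phi}\sum_{o\in T}\max\{g_o,0\}^2\\
&\ge\frac1{4\Phi}\left(\frac\Phi k\Bigl(\frac\Phi2-52\Psi\Bigr)-\frac{\Phi^2}{4k}\right)=\frac{\Phi-208\Psi}{16k}.
\end{align*}
This is the claimed bound. \qed

\section{Conclusions and Future Work}

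One round of sampling reduces individually fair $k$-means to $k$-means with some prescribed centers, which local search handles with no extra work. We have not evaluated the algorithm experimentally, and it would be useful to know how much pinning costs on real data. Our cost bound diverges as the radius factor approaches $3$. Can the factor $3$ of \citet{VY22} be attained, with constant cost, in $\tO(ndk)$ time?

\appendix
\section{Further Theoretical Considerations}\label{app:more}

The proof of Theorem~\ref{th:main} does not depend on this appendix.

\paragraph{Candidate centers.}
Suppose that all centers, including those of $S^*$, must come from a given set $C$, and let $n$ count the points of $X\cup C$. Run Algorithm~\ref{alg:main} on $X$, and move each output center to its nearest point of $C$. This takes $O(nk)$ more distance evaluations.

A point $x$ served by $s$ now has a center within $\dist(x,s)+\dist(s,S^*)\le2\dist(x,s)+\dist(x,S^*)$, so the expected cost remains $O(\Opt)$. A pin $f_a$ moves by at most $\dist(f_a,S^*)\le(\frac\gamma2+1)\delta(a)$, so by Lemma~\ref{lem:zones} the radius factor is at most $2\gamma+1$. Take $\gamma=9/4$, and project $X\cup C$ with $\eps=1/11$. The final factor is $\frac{11}2\cdot\frac{12}{11}=6$, so Theorem~\ref{th:main} holds in this setting too.

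\paragraph{Guarantees without a failure event.}
The radius bound in Theorem~\ref{th:main} can be made certain. Check in $O(nd)$ time that each $x$ is within original distance $6\delta(x)$ of the center that serves it in the projection. If the check fails, or the projected instance was declared infeasible, run Algorithm~\ref{alg:main} on the original points. This happens with probability at most $\frac1{2n}$, so it adds $\tO(dk)$ to the expected time.

The cost bound can also be stated as an unconditional expectation if, as in \citet{BCEL24}, the time may depend logarithmically on the aspect ratio $\Delta$ of $X$. For $k=n$ the cost is zero. For $k<n$, two points share a center of $S^*$, so every nonempty $S\subseteq X$ costs at most $4n\Delta^2\,\Opt$. Taking $N=\lceil2n\Delta^2\rceil$ in Lemma~\ref{lem:jl}, a failed projection contributes at most $2\,\Opt$ to the expected cost, and \eqref{eq:cost} covers a successful one.

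\paragraph{Why the search should not see the zones.}
The proof of Lemma~\ref{lem:step} relies on $\pi(o)$ being the \emph{nearest} current center to $o$. Bateni et al.\ instead let certain optimal centers be captured by the nearest current center \emph{inside a zone}. Their reassignment lemma states that deleting a center that captures nothing, with cluster $Y$, raises the cost by at most $\frac{13}{100}\cost(Y,S)+332\cost(Y,S^*)$. With the modified capture relation, this bound can fail.

On the line, take the points $-3,0,4$ and $m$ points at (or arbitrarily near) $1$. Let $k=2$, let $\delta(0)=1$, and make the other radii large. Their only zone is $[-3,3]$, and for large $m$ the optimum is $S^*=\{-3,1\}$. In the solution $S=\{-3,4\}$, the center $-3$ captures both optimal centers. Deleting $4$ raises the cost by $7m+49$, whereas the stated bound is $1.17m+2988$. The example concerns that intermediate lemma only. Their theorem holds, by Theorem~\ref{th:main}.

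\end{document}
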